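# The Price of Convexification in Private Optimization: Lower Bounds for the Generalized RecConcave Paradigm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan, Mansour, Stemmer and Tsfadia [NeurIPS 2020] privately maximize a score over $\mathbb R^d$ by passing to its convexification. Their method uses $\approx\Delta\cdot d^{1.5}\cdot 2^{O(\log^*X)}$ records, where $X$ is the grid size and $\Delta$ is the factor lost by convexifying. For linear feasibility, $\Delta=d+1$. We show that the product $\Delta\cdot d^{1.5}$ is necessary: there is a fixed score for which every differentially private algorithm needs this many records. We also construct feasible linear programs on which every generic private optimizer of the convexified depth violates $\Omega(d^{2.5})$ constraints. Finally, we show that $\Delta$ multiplies the $2^{\log^*X}$ error of generic optimizers already in the plane, while on the line it only adds to it.

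## 1 Introduction

Many tasks in private data analysis ask for a point $x\in\mathbb R^d$ with a high score $f(S,x)$, where $S$ is a database of sensitive records. For instance, each record may be a linear constraint, and the score may count the constraints that $x$ satisfies. The chosen point should reveal little about any one record, in the following sense.

**Definition 1.1** ([DMNS06])**.** Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for all events $E$, and likewise with $Y,Y'$ exchanged. An algorithm is *$(\varepsilon,\delta)$-differentially private* if replacing one input record always leaves its output $(\varepsilon,\delta)$-indistinguishable.

For an arbitrary low-sensitivity score, the number of records needed is logarithmic in the number of candidate points. Quasi-concave scores need far fewer, but many natural scores are only approximately quasi-concave. In this work we ask how much that approximation costs.

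### 1.1 Existing Results

We suppress the accuracy and privacy parameters in this survey. Algorithm RecConcave of Beimel, Nissim and Stemmer [BNS13] optimizes a quasi-concave score over $X$ ordered points with error $2^{O(\log^*X)}$. Cohen et al. [CLNSS23] showed that the optimal error of a generic optimizer for this task is $\tilde\Theta(2^{\log^*X})$. Beimel et al. [BMNS19] applied RecConcave one coordinate at a time to find private center points.

Kaplan, Mansour, Stemmer and Tsfadia [KMST20] extended this approach to scores that are not quasi-concave. Their *generalized RecConcave paradigm* replaces each superlevel set of $f$ by its convex hull and optimizes the resulting function $f_{\rm Conv}$. Suppose that the suboptimality of every point under $f$ is at most $\Delta$ times its suboptimality under $f_{\rm Conv}$. Then the paradigm needs
$$\approx\Delta\cdot d^{1.5}\cdot2^{O(\log^*X)}\tag{1}$$
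records. For linear feasibility, $f$ is the number of satisfied constraints, called *depth*, and $f_{\rm Conv}$ is called *cdepth*. Here $\Delta=d+1$, which gives their bound of $d^{2.5}\cdot2^{O(\log^*X)}$ for linear feasibility and for learning halfspaces.

Later work improved the dependence on $X$ for halfspaces. Nissim, Tsfadia and Yan [NTY25] obtained $\tilde O(d^{5.5}\log^*X)$, and Karni and Tsfadia [KT26] obtained $\tilde O(\min\{d^{2.5}\log^*X,\ d^{2.5}+d^{1.5}2^{\log^*X}\})$. Both use subsampling properties of linear constraints. For general quasi-concave scores, the recent optimizer of Afzali, Ashtiani and Smith [AAS26] again has error $\approx d^{1.5}2^{O(\log^*X)}$.

The published lower bounds that we know of, such as $\Omega(d\log^*X)$ for proper learning [BNSV15], are essentially linear in $d$ and do not involve $\Delta$.

**Question 1.2.** Must $\Delta$ multiply the cost of private optimization, as it does in (1)? In particular, can a better optimizer reduce the $d^{2.5}$ of the convexification approach?

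### 1.2 Our Results

Our main result is that the product $\Delta\cdot d^{1.5}$ is unavoidable, even for an algorithm that is tailored to the score and reads the entire database.

**Theorem 1.3** (High-Dimensional Functions, Informal)**.** *There is a score satisfying the assumptions of the paradigm, with loss factor $\Delta$, for which $(\varepsilon,\delta)$-private $(1-\alpha)$-approximate maximization is impossible on databases of some size*
$$N=\Omega\Big(\frac{\Delta\cdot d^{1.5}\sqrt{\log(1/\delta)}}{\alpha\varepsilon}\Big).$$

The grid in this theorem has $\log^*X\le\log^*(1/\delta)+O(1)$. Hence the general theorem of [KMST20] is optimal in $\Delta,d,\alpha$ and $\varepsilon$ simultaneously, up to a factor $\mathrm{polylog}(d/\delta)$. Taking $\Delta=d+1$ shows that the properties of depth used in that work cannot yield an exponent below $2.5$.

**The Linear Feasibility Problem.** The score in Theorem 1.3 is artificial, but the same obstruction occurs in actual linear programs. Call an algorithm *cdepth-private* if its outputs are indistinguishable on any two feasible systems whose cdepth functions differ by at most one everywhere. The algorithm of [KMST20] is cdepth-private. It remains so if its optimizer is replaced by any other generic optimizer of sensitivity-one quasi-concave functions, coordinate-wise or not.

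**Theorem 1.4** (Linear Feasibility, Informal)**.** *Every cdepth-private algorithm violates $\Omega(d^{2.5}\sqrt{\log(1/\delta)}/\varepsilon)$ constraints of some feasible linear program in $d$ variables.*

Thus $d^{2.5}$ is the true worst-case behavior of that algorithm. We do not claim this bound for all differentially private linear programming algorithms.

**The Line and the Plane.** We also determine how $\Delta$ interacts with the last factor in (1) in fixed dimension.

**Theorem 1.5** (Low Dimensions, Informal)**.** *On the line there is a generic private optimizer with error $\Delta+\tilde O(2^{\log^*X})$. In the plane, for large $X$, every generic private optimizer has error $\Delta\cdot\tilde\Omega(2^{\log^*X})$.*

**Our Technique.** Rescaling a hard quasi-concave score by $\Delta$ does not prove these results, since it also rescales the sensitivity. Indeed, by Theorem 1.5, no amplification by $\Delta$ is possible on the line.

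Instead, we place a point of $\mathbb R^d$ at each vertex of a graph and take convex hulls over balls of radius $k$. An algorithm that is given a vertex may output a point from any such hull within distance $n=\Delta k$. We show that for a suitable $k$ this is impossible, however large $n$ is.

Each vertex carries a triangular system of affine coordinates $y_0=1,y_1,\dots,y_d$ and scales $\gamma_1,\dots,\gamma_d$. An edge either changes the scales or adds to $y_i$ a multiple of $y_{i-1}$ of size roughly $B^{\gamma_i}$, for a large base $B$. Privacy forces the output to satisfy $|y_i|\gtrsim B^{\gamma_i}|y_{i-1}|$, while membership in a hull bounds $|y_d|$ from above. The ratios $|y_i/y_{i-1}|$ therefore reveal the scales too accurately.

To make this argument survive at distance $n$, we generate $2^m$ different shears using only $O(m)$ edges per vertex and coordinate. A ball of radius $n$ then has far fewer than $2^m$ vertices, and the freedom to choose among its hulls does not help. Finally, we encode the graph into databases of nearly the smallest possible size.

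### 1.3 Other Related Work

Efficient private linear programming was studied by Kaplan et al. [KMMST25] and by Ene et al. [ENNV26]. The latter algorithm violates $\tilde O(d^2/\varepsilon)$ constraints, where the notation hides a polynomial dependence on $\log X$.

Our proofs borrow several ideas. Reading off the scale at which an output departs from a random secret goes back to [BNSV15] and is also used in [CLNSS23]. Lemma 4.1 is a variant of the correlation attacks of [BUV14, DSSUV15], with the group-privacy step of [SU16]. The losses of Section 3.1 are related to inverse sensitivity [AD20] and to the convex neighborhood images of [AAS26]. Our encoding combines the $\mathbb Z_2$-homology cover used in metric geometry by [AGŠ12] with a local-lemma coloring in the style of [AMR91].

## 2 Preliminaries

**Notations.** We write $[[a,b]]=\{a,\dots,b\}$, $[a]=[[1,a]]$ and $[[\pm a]]=[[-a,a]]$. The path metric of a graph is denoted by $\rho$. All asymptotic notation hides absolute constants.

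### 2.1 Preliminaries from Differential Privacy

An algorithm whose input is a vertex of a graph $G$ is *$(\varepsilon,\delta)$-private on $G$* if its outputs on adjacent vertices are $(\varepsilon,\delta)$-indistinguishable. This property is preserved by post-processing and by input-independent mixtures. By *group privacy*, the outputs on vertices at distance at most $r$ are $(r\varepsilon,\,re^{(r-1)\varepsilon}\delta)$-indistinguishable.

The *cumulative graph* $\mathrm{Cum}(L,M)$ has as vertices the multisets of $M$ elements of $[[0,L]]$. Two multisets are adjacent if, for every $t$, their numbers of elements that are at most $t$ differ by at most one.

**Theorem 2.1** ([CLNSS23, Theorem 4.4])**.** *There is a constant $C$ such that the following holds for all sufficiently large $L$ and all $M\le2^{\log^*(L+1)-C\log^*\log^*(L+1)}$. No $(0.2,1/50)$-private algorithm on $\mathrm{Cum}(L,M)$ returns, on every input $D$, an element of $[[\min D,\max D]]$ with probability at least $0.9$.*

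### 2.2 Losses and Scores

A *loss* is a Borel function $g:\mathbb R^d\to[0,\infty)$ with finitely many values.

**Definition 2.2.** A loss $g$ is *$\Delta$-quasi-convex* if $\mathrm{conv}\{g\le t\}\subseteq\{g\le\Delta t\}$ for all $t\ge0$. It is *over the grid $X$* if each set $\mathrm{conv}\{g\le t\}$ is either $\mathbb R^d$ or the convex hull of a subset of $[[\pm X]]^d$.

**Definition 2.3.** A function $f:\mathcal U^*\times\mathbb R^d\to\mathbb R$ is a *$(\Delta,X)$-score* if:

1. replacing one record changes $f(S,x)$ by at most one;
2. $0\le f(S,x)\le|S|$;
3. for every $S$, the loss $|S|-f(S,\cdot)$ is $\Delta$-quasi-convex and over the grid $X$.

A database $S$ is *realizable* if $\max_xf(S,x)=|S|$.

The quasi-convexity condition says that $f\ge\Delta f_{\rm Conv}-(\Delta-1)|S|$. This is the inequality proved for depth in [KMST20, Claim 4.1], and on realizable databases it is their Requirement 3.2. The grid condition implies their finite-domain requirement, with domains of size $(2X+1)^{O(d^2)}$ (see Appendix A.1).

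The proof of their Theorem 3.7 uses Requirement 3.2 only for the input database. It therefore applies to every $(\Delta,X)$-score. With probability $0.95$, it privately finds $x$ with $f(S,x)\ge(1-\alpha)|S|$ on every realizable database of size at least
$$\Delta\, d^{1.5}\,2^{O(\log^*X+\log^*d)}\,\frac{\log^{1.5}(1/\delta)\log(2d)}{\alpha\varepsilon}.$$

We also consider algorithms that see only the loss.

**Definition 2.4.** Let $\mathcal G(d,\Delta,X)$ be the graph whose vertices are the $\Delta$-quasi-convex losses on $\mathbb R^d$ over the grid $X$ with minimum $0$. Two losses are adjacent if $\|g-g'\|_\infty\le1$. A *generic optimizer with error $E$* is an $(\varepsilon,\delta)$-private algorithm on this graph that, on every $g$, returns $x$ with $g(x)\le E$ with probability at least $0.95$.

Any procedure that reads only $f(S,\cdot)$ and is differentially private for every sensitivity-one $f$ is private on this graph. This is the $d$-dimensional version of the model of [CLNSS23].

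## 3 A General Hard Instance

In this section we reduce a one-sided estimation problem to private optimization. All our main lower bounds use this construction.

### 3.1 Defining Losses from a Graph

Let $G$ be a graph in which some vertices are *marked*, and each marked vertex $v$ carries a point $s_v\in[[\pm X]]^d$. For an integer $t\ge0$ let
$$K_v(t)=\mathrm{conv}\{s_u: u\text{ marked},\ \rho(u,v)\le t\}.$$
We say that $x$ is *$(k,n)$-close* to $v$ if $x\in K_u(k)$ for some $u$ with $\rho(u,v)\le n$. For integers $1\le k\le n$ define
$$g_v(x)=\min\Big(\{n\}\cup\{\rho(v,u)+t:\ u\in V(G),\ t\in[[0,k-1]],\ x\in K_u(t)\}\Big).\tag{2}$$

**Claim 3.1.** *Each $g_v$ is $(n/k)$-quasi-convex and over the grid $X$. If $u,v$ are adjacent then $\|g_u-g_v\|_\infty\le1$. If $v$ is marked then $g_v(s_v)=0$. If $g_v(x)<n$ then $x$ is $(k,n)$-close to $v$.*

*Proof.* The last three statements are immediate from (2). Let $t<n$ be a nonnegative integer. The triangle inequality gives $\{g_v\le t\}\subseteq K_v(t)$. Also $g_v(s_u)\le\rho(u,v)$ for every marked $u$. Hence $\mathrm{conv}\{g_v\le t\}=K_v(t)$, and $g_v$ is over the grid.

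If $t<k$, taking $u=v$ in (2) shows that $\{g_v\le t\}=K_v(t)$. So all sublevel sets below level $k$ are convex. For real $t\ge k$ we have $\{g_v\le(n/k)t\}=\mathbb R^d$. ∎

### 3.2 The Shear Graph

Let $H$ be a finite *base graph* of maximum degree $\Lambda_H$, with *scales* $\gamma:V(H)\to[[0,L]]^d$. Given $\varepsilon>0$ and an integer $n\ge0$, let $m$ be the least positive integer such that
$$m\ge200d\,(1+e^\varepsilon)(1+n\log_2\Lambda),\qquad\text{where }\Lambda=\Lambda_H+2dm+1.\tag{3}$$
Then $m$ is bounded by a polynomial in $d$, $e^\varepsilon$, $n$ and $\log(\Lambda_H+2)$. Let $B\ge2$ be an integer, which may depend on $m$, and let $Z=200d^2\,2^mB^L$.

Let $\mathcal M$ be the set of lower triangular matrices $A$, indexed by $[[0,d]]$, with ones on the diagonal and $A_{ij}\in[[0,Z^{i-j}-1]]$ for $i>j$. For $x\in\mathbb R^d$ write
$$y(A,x)=A\cdot(1,x_1,\dots,x_d)^T,$$
so that $y_0(A,x)=1$. Let $s_A$ be the unique point at which $y_1=\dots=y_d=0$. By forward substitution, $s_A$ is an integer vector whose $i$th coordinate has absolute value at most $(2Z)^i$.

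For $i\in[d]$, let $E_i(c)$ be the elementary matrix that adds $c$ times row $i-1$ to row $i$.

**Definition 3.2.** The *shear graph* $G$ has vertex set $V(H)\times\mathcal M$. Every vertex $(h,A)$ is marked and carries the point $s_A$. There are two kinds of edges.

- *Base edges* join $(h,A)$ to $(h',A)$ when $h,h'$ are adjacent in $H$.
- *Shear edges* join $(h,A)$ to $\big(h,\,E_i(\pm2^\ell B^{\gamma_i(h)})A\big)$, for $i\in[d]$ and $\ell\in[[0,m-1]]$, when the new matrix is in $\mathcal M$.

The degree of $G$ is less than $\Lambda$, and its points lie in $[[\pm(2Z)^d]]^d$.

We first show that the hulls are thin in the last coordinate. Call an integer $\Gamma$ a *$k$-budget* if
$$\sum_{i=1}^d\gamma_i(h_i)\le\Gamma\quad\text{for all }h_1,\dots,h_d\in V(H)\text{ with }\sum_{i=1}^{d-1}\rho(h_i,h_{i+1})\le k.$$

**Claim 3.3.** *If $\Gamma$ is a $k$-budget and $x\in K_{(h,A)}(k)$, then $|y_d(A,x)|\le(k2^m)^dB^\Gamma$.*

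*Proof.* Since $y_d(A,\cdot)$ is affine, it suffices to consider $x=s_{A'}$, where a walk of length at most $k$ leads from some $(h',A')$ to $(h,A)$. Let $E^{(1)},\dots,E^{(j)}$ be the shears along this walk. Then
$$y(A,s_{A'})=E^{(j)}\cdots E^{(1)}(1,0,\dots,0)^T.$$
Expand the product. Its last coordinate is a sum over tuples $t_1<\dots<t_d$ in which $E^{(t_i)}$ acts on row $i$, and each term is the product of the $d$ shear coefficients. There are at most $k^d$ terms.

In a given term, let $h_i$ be the base vertex at which $E^{(t_i)}$ is applied. The vertices $h_1,\dots,h_d$ occur in this order along the walk. The term therefore has absolute value at most $\prod_i2^mB^{\gamma_i(h_i)}\le2^{md}B^\Gamma$. ∎

### 3.3 What Privacy Forces

A private algorithm cannot produce a short list containing its random input. We prove this using the halving algorithm [Lit88].

**Claim 3.4.** *Suppose that an $(\varepsilon,\delta)$-private algorithm on the hypercube $\{0,1\}^m$ outputs a set $\mathcal L\subseteq\{0,1\}^m$ of size at most $J$, where $J\ge1$. For a uniform input $w$,*
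$$\Pr[w\in\mathcal L]\le\delta+(1+e^\varepsilon)(1+\log_2J)/m.$$

*Proof.* At step $\ell\in[m]$, consider the strings in $\mathcal L$ that agree with $w$ on the first $\ell-1$ bits. If there are any, call the step *active* and guess their majority $\ell$th bit, breaking ties by $0$. Let $R_\ell$ be the event that the step is active and the guess equals $w_\ell$. Let $W_\ell$ be the event that it is active and the guess is wrong.

A wrong guess eliminates at least half of the remaining strings, so at most $1+\log_2J$ of the events $W_\ell$ occur. Once the bits other than $w_\ell$ are fixed, both activity and the guess are functions of $\mathcal L$. Privacy with respect to $w_\ell$ thus gives $\Pr[R_\ell]\le e^\varepsilon\Pr[W_\ell]+\delta$. If $w\in\mathcal L$ then all steps are active, and so
$$m\Pr[w\in\mathcal L]\le\sum_\ell(\Pr[R_\ell]+\Pr[W_\ell])\le(1+e^\varepsilon)(1+\log_2J)+m\delta.\qquad∎$$

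The next lemma is the source of the factor $\Delta$. Its conclusion holds throughout a ball of radius $n$, with a bound that does not weaken as $n$ grows.

**Lemma 3.5.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-private on $G$, with outputs in $\mathbb R^d$. Fix $h$, draw $A$ uniformly from $\mathcal M$, and let $x=\mathcal A(h,A)$. With probability at least $0.99-d\delta$,*
$$|y_i(A',x)|\ge\tfrac12B^{\gamma_i(h)}\,|y_{i-1}(A,x)|\tag{4}$$
*for all $i\in[d]$ and all $(h',A')$ within distance $n$ of $(h,A)$.*

*Proof.* Consider all sequences of at most $n$ base moves and shear moves starting at $h$, ignoring the restriction to $\mathcal M$. Let $\mathcal W$ be the set of products of the shears along these sequences. The set $\mathcal W$ does not depend on $A$, and $|\mathcal W|\le\Lambda^n$. Every $A'$ in the statement equals $WA$ for some $W\in\mathcal W$.

Fix $i$. Let $\phi(A)$ be the probability, on input $(h,A)$, that (4) fails for this $i$ and some $A'=WA$ with $W\in\mathcal W$. By a union bound over $i$, it suffices to show that $\mathbb E\,\phi(A)\le\delta+1/(100d)$.

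Identify $w\in\{0,1\}^m$ with an integer in $[[0,2^m-1]]$. For $A_0\in\mathcal M$ put $A_w=E_i(wB^{\gamma_i(h)})A_0$. Let $\mathcal M'$ consist of the matrices $A_0$ for which every $A_w$ is in $\mathcal M$. Passing from $A_0$ to $A_w$ increases entry $(i,j)$, for $j<i$, by at most $2^mB^LZ^{i-1-j}$, and changes nothing else. Hence
$$|\mathcal M\setminus\mathcal M'|/|\mathcal M|\le d\,2^mB^L/Z=1/(200d).$$

Fix $A_0\in\mathcal M'$. Flipping a bit of $w$ traverses a shear edge, so $w\mapsto\mathcal A(h,A_w)$ is $(\varepsilon,\delta)$-private on the hypercube. We have $y_{i-1}(A_w,x)=y_{i-1}(A_0,x)$. Since $W_{ii}=1$, we also have
$$y_i(WA_w,x)=y_i(WA_0,x)+w\,B^{\gamma_i(h)}y_{i-1}(A_0,x).$$
For given $x$ and $W$, inequality (4) with $A=A_w$ and $A'=WA_w$ therefore fails for at most one $w$. The failing values form a list of size at most $\Lambda^n$ that is determined by $x$. Claim 3.4 and (3) give $\mathbb E_w\,\phi(A_w)\le\delta+1/(200d)$.

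For each $w$, the map $A_0\mapsto A_w$ is an injection of $\mathcal M'$ into $\mathcal M$. Thus
$$\sum_{A\in\mathcal M}\phi(A)\le|\mathcal M\setminus\mathcal M'|+\sum_{A_0\in\mathcal M'}\phi(A_w).$$
Averaging over $w$ completes the proof. ∎

### 3.4 The Reduction

Given $A$ and $x$, write $y_i=y_i(A,x)$ and define
$$z_i=\big\lfloor\log_B(2|y_i|/|y_{i-1}|)\big\rfloor,$$
with $z_i=0$ if $y_iy_{i-1}=0$. On the event of Lemma 3.5, taking $A'=A$ shows inductively that every $y_i$ is nonzero, and that
$$z_i\ge\gamma_i(h)\quad\text{and}\quad B^{z_1+\dots+z_i}\le2^i|y_i|\qquad\text{for all }i\in[d].\tag{5}$$

> **Algorithm $\mathcal A_{\rm ReadScales}$**
>
> (i) On input $h\in V(H)$, draw $A$ uniformly from $\mathcal M$.
>
> (ii) Run $\mathcal A(h,A)$ to obtain $x$.
>
> (iii) Output $(z_1,\dots,z_d)$.

If $\mathcal A$ is $(\varepsilon,\delta)$-private on $G$, then the base edges ensure that $\mathcal A_{\rm ReadScales}$ is $(\varepsilon,\delta)$-private on $H$.

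**Theorem 3.6.** *Let $d\ge2$ and $k\ge1$, let $\Gamma$ be a $k$-budget, and take $B=(k2^{m+1})^d+1$. Suppose that an $(\varepsilon,\delta)$-private algorithm on $G$ returns a $(k,n)$-close point with probability at least $P$ on every vertex. Then some $(\varepsilon,\delta)$-private algorithm on $H$ returns, on every $h$ and with probability at least $P-0.01-d\delta$, a vector $\tilde z\in\mathbb Z^d$ such that*
$$\tilde z_i\ge\gamma_i(h)\text{ for all }i\qquad\text{and}\qquad\sum_i\tilde z_i=\Gamma.$$

*Proof.* Run $\mathcal A_{\rm ReadScales}$. Output $\tilde z_i=z_i$ for $i<d$, and $\tilde z_d=\Gamma-\sum_{i<d}z_i$. With the stated probability, the event of Lemma 3.5 holds and $x\in K_{(h',A')}(k)$ for some $(h',A')$ within distance $n$. By (5), it only remains to check the last coordinate. Using (5), then (4), then Claim 3.3,
$$B^{z_1+\dots+z_{d-1}+\gamma_d(h)}\le2^{d-1}B^{\gamma_d(h)}|y_{d-1}(A,x)|\le2^d|y_d(A',x)|\le(k2^{m+1})^dB^\Gamma<B^{\Gamma+1}.$$
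The exponents are integers, so $\gamma_d(h)\le\tilde z_d$. ∎

## 4 Optimizing High-Dimensional Functions

In this section we prove Theorem 1.3. Throughout Sections 4 and 5 we assume
$$d\ge10^4,\qquad\Delta\ge1,\qquad0<\varepsilon\le1,\qquad e^{-d}\le\delta\le\Big(\frac{\varepsilon}{100d\Delta}\Big)^2.\tag{6}$$
A lower bound for one value of $\delta$ also holds for all smaller values. Rounding $\Delta$ down, we may assume that it is an integer. Set
$$p=\lfloor d/4\rfloor,\qquad\lambda=\min\{\tfrac14\ln(1/\delta),\ p/256\},\qquad b=\lfloor\lambda/\varepsilon\rfloor.$$
Then $\lambda\ge6$, $\lambda=\Theta(\ln(1/\delta))$, $b\ge\lambda/(2\varepsilon)$, and
$$d\,b\,e^\lambda\delta\le d\,e^{2\lambda}\delta/\varepsilon\le d\sqrt\delta/\varepsilon\le0.01.\tag{7}$$

### 4.1 The Base Graph

For an integer $r\ge1$ let
$$L=4rp,\qquad k_r=\Big\lfloor\frac{r\,p^{1.5}}{32\sqrt\lambda}\Big\rfloor\ge\lfloor p/2\rfloor.$$
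We need an estimation problem that is hard on a graph of small degree. The following lemma is proved in Appendix A.2.

**Lemma 4.1.** *There is a multiset $\Sigma$ of $(pe^\lambda)^{O(1)}$ vectors in $\{\pm1\}^p$ with the following property. Let $\mathcal B$ be a randomized map from $[[0,L]]^p$ to $\mathbb R^p$. Suppose that $\mathcal B(q)$ and $\mathcal B(q')$ are $(\lambda,0.01)$-indistinguishable whenever $q-q'\in r\Sigma$. Then for some $q$,*
$$\Pr[\|\mathcal B(q)-q\|_1\le k_r]\le0.05.$$

Let $H_r$ be the graph on $[[0,L]]^p$ in which $q,q'$ are adjacent if $q-q'\in\pm\Sigma$. Define its scales by
$$\gamma_{2j-1}(q)=q_j,\qquad\gamma_{2j}(q)=L-q_j\quad(j\in[p]),\qquad\gamma_i(q)=0\quad(i>2p).$$
Each $q_j$ changes by one along an edge, so $\gamma_{2j-1}(q)+\gamma_{2j}(q')\le L+\rho(q,q')$. Therefore $pL+k$ is a $k$-budget for every $k$. Note also that vertices whose difference lies in $r\Sigma$ are at distance at most $r$.

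**Proposition 4.2.** *Suppose that $r\varepsilon'\le\lambda$ and $d\,r\,e^{(r-1)\varepsilon'}\delta'\le0.01$. For any $n\ge0$, let $G$ be the shear graph over $H_r$ with parameters $\varepsilon'$ and $n$, and with $B$ as in Theorem 3.6 for $k=k_r$. Then no $(\varepsilon',\delta')$-private algorithm on $G$ returns a $(k_r,n)$-close point with probability at least $0.1$ on every vertex.*

*Proof.* Otherwise, apply Theorem 3.6 with $\Gamma=pL+k_r$. Since $\sum_i\gamma_i(q)=pL$, with probability at least $0.08$ the numbers $\tilde z_i-\gamma_i(q)$ are nonnegative and sum to $k_r$. Then $(\tilde z_{2j-1})_{j\in[p]}$ is within $\ell_1$ distance $k_r$ of $q$. By group privacy, this contradicts Lemma 4.1. ∎

This already settles the case of generic optimizers.

**Corollary 4.3.** *Under (6), for some $X=2^{\mathrm{poly}(1/\delta)}$, every generic optimizer on $\mathcal G(d,\Delta,X)$ has error $\Omega(\Delta d^{1.5}\sqrt{\ln(1/\delta)}/\varepsilon)$.*

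*Proof.* By (7), Proposition 4.2 applies with $(r,\varepsilon',\delta')=(b,\varepsilon,\delta)$. Take $k=k_b$, $n=\Delta k$ and $X=(2Z)^d$. By Claim 3.1, an optimizer with error less than $n$, run on the losses (2), would privately find $(k,n)$-close points. ∎

### 4.2 Encoding a Graph by Databases

To handle algorithms that read the database itself, we encode each vertex by a random database. Adjacent vertices should have nearby encodings, and distant vertices should not. We use the following lemma, proved in Appendix A.3.

**Lemma 4.4.** *Let $G$ be a finite graph of maximum degree at most $\Lambda$, where $\Lambda\ge1$. Let $b,n,N$ be positive integers with $N\ge4bn(11\Lambda)^{2/b}$. One can give every edge a nonempty set of at most $b$ colors from $[N]$ so that every simple path with $t\in[n]$ edges carries more than $bt/2$ distinct colors.*

Assume that $G=(V,E)$ is connected, and fix such a coloring and a root $v_0$. Let $E_c$ be the set of edges that carry color $c$. We say that $F\subseteq E$ *encodes* $v$ if the set of vertices of odd degree in $F$ is $\{v_0\}\triangle\{v\}$. Every vertex has an encoding, since $G$ is connected. To an encoding $F$ we associate the database
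$$S_F=\{(c,\,F\cap E_c):c\in[N]\}$$
over the universe $\mathcal U=[N]\times2^E$. This database determines $F$, and hence the encoded vertex.

**Claim 4.5.**

1. *If $v,v'$ are adjacent, then uniformly random encodings $F$ of $v$ and $F'$ of $v'$ can be coupled so that $S_F$ and $S_{F'}$ differ in at most $b$ records.*
2. *If $F,F'$ are any encodings of any vertices $v,v'$, then $S_F$ and $S_{F'}$ differ in at least $\frac b2\min\{\rho(v,v'),n\}$ records.*

*Proof.* Toggling the edge $vv'$ is a bijection between the encodings of $v$ and those of $v'$. It changes only the records indexed by the colors of that edge. This proves the first item.

For the second, let $v\ne v'$. The odd-degree vertices of $F\triangle F'$ are exactly $v$ and $v'$, so $F\triangle F'$ contains a simple path between them. Each color on this path indexes a record in which the databases differ. Apply Lemma 4.4 to the first $\min\{\rho(v,v'),n\}$ edges of the path. ∎

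### 4.3 The Lower Bound

**Theorem 4.6** (Restatement of Theorem 1.3)**.** *There is an absolute constant $\alpha_0>0$ such that the following holds under (6) for every $0<\alpha\le\alpha_0$. There are $X=2^{\mathrm{poly}(1/\delta)}$, a $(\Delta,X)$-score $f$ over a finite universe, and*
$$N=\Omega\Big(\frac{\Delta\,d^{1.5}\sqrt{\ln(1/\delta)}}{\alpha\varepsilon}\Big)$$
*such that every $(\varepsilon,\delta)$-differentially private algorithm $\mathcal A$ has a realizable input $S$ of size $N$ with*
$$\Pr[f(S,\mathcal A(S))\ge(1-\alpha)N]<0.1.$$

*Proof.*

**The graph.** Put $r=1$, $\varepsilon'=b\varepsilon$, $\delta'=be^\lambda\delta$, $k=k_1$ and $n=\Delta k$. By (7), Proposition 4.2 applies. Private algorithms on different connected components can be combined, so its conclusion holds for some component. Call this component $G$.

By (6), the quantities $d,n,e^\lambda$ are all $\delta^{-O(1)}$. Hence so are $|\Sigma|$, $m$, $\Lambda$ and $\log X$, where $X=(2Z)^d$. Since $b=\Omega(\ln(1/\delta))$, we have $(11\Lambda)^{2/b}\le C_0$ for an absolute constant $C_0\ge1$. Set
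$$\alpha_0=\frac1{64C_0},\qquad k'=\lfloor bk/4\rfloor,\qquad n'=\Delta k',\qquad N=\lceil n'/\alpha\rceil-1.$$
Then $\alpha N<n'\le N$, and
$$N\ge\frac{n'}{2\alpha}\ge\frac{bn}{16\alpha}\ge4bn(11\Lambda)^{2/b}.$$
So the encoding of Section 4.2 is available. As $bn=\Omega(\Delta d^{1.5}\sqrt\lambda/\varepsilon)$, the size $N$ is as claimed.

**The score.** Consider the graph of all size-$N$ databases over $\mathcal U$, with edges given by replacing a record. Mark each database $S_F$, and let it carry the point of the vertex that $F$ encodes. Define losses $g_S$ on this graph by (2), with parameters $k',n'$. Put $f(S,x)=N-g_S(x)$ if $|S|=N$, and $f(S,x)=0$ otherwise. By Claim 3.1, $f$ is a $(\Delta,X)$-score and every $S_F$ is realizable.

**Utility.** Let $F$ encode $v$, and suppose that $f(S_F,x)\ge(1-\alpha)N$. Then $g_{S_F}(x)<n'$. By (2), $x$ lies in the convex hull of the points of a nonempty family of marked databases. These databases are at distance less than $2k'\le bk/2$ from each other, and at distance less than $n'\le bn/4$ from $S_F$.

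By Claim 4.5(2), the vertices they encode are within distance $k$ of each other and within distance $n$ of $v$. Taking $u$ to be any one of these vertices gives $x\in K_u(k)$. So $x$ is $(k,n)$-close to $v$.

**Privacy.** Given $v$, draw a uniform encoding $F$ of $v$ and run $\mathcal A(S_F)$. By Claim 4.5(1) and group privacy, this algorithm is $(\varepsilon',\delta')$-private on $G$. If $\mathcal A$ succeeded with probability at least $0.1$ on every $S_F$, it would contradict the choice of $G$. ∎

## 5 The Linear Feasibility Problem

We now realize the shear graph by linear programs. For a system $S$ of $N$ linear constraints, let $C_t(S)$ be the convex hull of the points that violate at most $t$ of them. The function optimized in [KMST20] is
$$\mathrm{cdepth}_S(x)=N-\min\{t:x\in C_t(S)\}.$$

**Definition 5.1.** An algorithm is *$(\varepsilon,\delta)$-cdepth-private* if its outputs on $S,S'$ are $(\varepsilon,\delta)$-indistinguishable whenever $S,S'$ are feasible systems of the same size with $\|\mathrm{cdepth}_S-\mathrm{cdepth}_{S'}\|_\infty\le1$.

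Algorithm $\mathcal A_{\rm FindDeepPoint}$ of [KMST20] has this property. It accesses $S$ only through $|S|$ and partial maxima of $\mathrm{cdepth}_S$, and its privacy proof uses only that these maxima change by at most one.

### 5.1 The Hard Systems

Assume (6) with $\Delta=1$. Let $G$ be the shear graph over $H_b$ with parameters $\varepsilon$, $n=0$ and $B=2^m$. By (3), $B>2^d$.

Let $\theta_i(q)=\gamma_1(q)+\dots+\gamma_i(q)$, with $\theta_0=0$. Explicitly, $\theta_{2j-1}=(j-1)L+q_j$ and $\theta_{2j}=jL$ for $j\in[p]$, and $\theta_i=pL$ for $i\ge2p$. In particular, each $\theta_i$ changes by at most one along an edge of $H_b$.

For an integer $T\ge1$ and a vertex $v=(q,A)$, let $S_v$ consist of the $2dT$ constraints
$$\pm\,y_i(A,x)\le B^{\theta_i(q)+2t},\qquad i\in[d],\quad t\in[[0,T-1]].$$
They have integer coefficients, and $s_A$ satisfies all of them.

**Claim 5.2.** *If $v,v'$ are adjacent in $G$, then $\|\mathrm{cdepth}_{S_v}-\mathrm{cdepth}_{S_{v'}}\|_\infty\le1$.*

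*Proof.* Let $\nu_v(x)=\max_{i\in[d]}|y_i(A,x)|B^{-\theta_i(q)}$. We first show that for $t\in[[0,T-1]]$,
$$\{\nu_v\le B^{2t-1}\}\subseteq C_t(S_v)\subseteq\{\nu_v\le B^{2t}\}.\tag{8}$$
A point with $\nu_v>B^{2t}$ violates at least $t+1$ constraints. As $\nu_v$ is convex, this gives the right inclusion.

For the left inclusion, use $y_1,\dots,y_d$ as affine coordinates. A point on the $i$th axis with $|y_i|\le B^{\theta_i+2t}$ violates at most $t$ constraints. The convex hull of these points is $\{\sum_i|y_i|B^{-\theta_i}\le B^{2t}\}$, which contains $\{\nu_v\le B^{2t-1}\}$ because $B\ge d$. Moreover, every point on an axis violates at most $T$ constraints, so $C_t(S_v)=\mathbb R^d$ for $t\ge T$.

Next, $\nu_{v'}\le B\max\{1,\nu_v\}$. For a base edge this holds because each $\theta_i$ changes by at most one. A shear edge changes a single quantity $y_iB^{-\theta_i}$, by at most
$$2^{m-1}|y_{i-1}|B^{-\theta_{i-1}}\le(B/2)\max\{1,\nu_v\}.$$
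Together with (8), this gives $C_t(S_v)\subseteq C_{t+1}(S_{v'})$ for all integers $t\ge0$. The claim follows by symmetry. ∎

### 5.2 The Lower Bound

**Theorem 5.3** (Restatement of Theorem 1.4)**.** *Assume (6) with $\Delta=1$, and let $0<\alpha\le1/8$. There are $X=2^{\mathrm{poly}(d,1/\varepsilon,1/\alpha)}$ and*
$$N=\Omega\Big(\frac{d^{2.5}\sqrt{\ln(1/\delta)}}{\alpha\varepsilon}\Big)$$
*such that the following holds. For every $(\varepsilon,\delta)$-cdepth-private algorithm, there is a feasible system of $N$ constraints with coefficients in $[[\pm X]]$ on which the output violates more than $\alpha N$ constraints with probability at least $0.9$.*

*Proof.* Let $k=k_b$, $T=\lfloor k/(8\alpha)\rfloor\ge k$ and $N=2dT$. All coefficients are bounded by $X=Z^d+B^{pL+2T}$. Since $\lambda\le d$ and $m=O(d)$, both $X$ and $N$ are as stated.

By Claim 5.2, running the given algorithm on $S_v$ is $(\varepsilon,\delta)$-private on $G$. Use it inside $\mathcal A_{\rm ReadScales}$, and estimate $q$ by $(z_{2j-1})_{j\in[p]}$. By group privacy, (7) and Lemma 4.1, there is a $q$ for which this integer estimate has $\ell_1$ error at least $k+1$ with probability at least $0.95$. By Lemma 3.5, (5) holds with probability at least $0.98$.

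Suppose that both events occur. The differences $z_i-\gamma_i(q)$ are nonnegative, and the first $2p$ of them sum to at least $k+1$. Hence, for every $i\ge2p$,
$$|y_i(A,x)|\ge2^{-i}B^{z_1+\dots+z_i}\ge2^{-d}B^{\theta_i(q)+k+1}>B^{\theta_i(q)+k}.$$
There are at least $d/2$ such indices. For each of them, $x$ violates a constraint at every level $t\in[[0,\lfloor k/2\rfloor]]$. So $x$ violates more than $dk/4\ge\alpha N$ constraints.

This happens with probability at least $0.93$ for a random $A$, and therefore also for some fixed $A$. ∎

## 6 The Line and the Plane

In this section we prove Theorem 1.5. We begin with the upper bound.

**Theorem 6.1.** *If $\mathcal G(1,1,X)$ has a generic optimizer with error $E$, then $\mathcal G(1,\Delta,X)$ has one with error $E+\Delta$ and the same privacy parameters.*

*Proof.* The zero set of a loss $g\in\mathcal G(1,\Delta,X)$ is nonempty and convex, so it contains a grid point $s_g$. Mark every vertex $g$ of $\mathcal G(1,\Delta,X)$ with this point. Let $\bar g$ be the loss that (2) assigns to $g$, with $k=n=\lfloor E\rfloor+1$. By Claim 3.1, $\bar g\in\mathcal G(1,1,X)$, and running the given optimizer on $\bar g$ is private.

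With probability at least $0.95$, the output $x$ lies in $K_g(\lfloor E\rfloor)$. If $x=s_g$ we are done. Otherwise there is a path $g=g_0,\dots,g_t$ with $t\le E$ such that $x$ lies between $s_{g_0}$ and $s_{g_t}$. Then $x$ lies between $s_{g_j}$ and $s_{g_{j+1}}$ for some $j<t$. The loss $g_j$ is at most one at both of these points, so $g_j(x)\le\Delta$. It follows that $g(x)\le\Delta+j\le\Delta+E$. ∎

The optimizer of [CLNSS23] has $E=\tilde O(2^{\log^*X})$, which gives the first half of Theorem 1.5. The proof used the fact that the convex hull of a path on the line is covered by the hulls of its edges. This fails in the plane, and so does the conclusion.

**Theorem 6.2.** *Let $X$ be sufficiently large. Let $\varepsilon\le0.2$ and $\delta\le\varepsilon/50$, and let $\Delta\ge1$ satisfy $\Delta/\varepsilon\le\log_2\log_2X$. Then every generic optimizer on $\mathcal G(2,\Delta,X)$ has error at least*
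$$\frac\Delta\varepsilon\cdot2^{\log^*X-O(\log^*\log^*X)}.$$

*Proof.* Let $L=\lfloor\log_2\log_2X\rfloor$, let $M$ be the largest integer allowed by Theorem 2.1, and let $r=\lfloor0.2/\varepsilon\rfloor$. Take the base graph $H=\mathrm{Cum}(L,rM)$ with scales
$$\gamma_1(D)=\min D,\qquad\gamma_2(D)=L-\max D.$$
Let $k=rM-1$ and $n=\lfloor\Delta\rfloor k$.

If $\min D>\max D'$, then the counts of $D$ and $D'$ at the threshold $\max D'$ differ by $rM$, so $\rho(D,D')>k$. Hence $\Gamma=L$ is a $k$-budget. Form the shear graph of Theorem 3.6. Both $n$ and $\log|V(H)|$ are $L^{O(1)}$, so $\log Z=L^{O(1)}$. Thus its points lie in $[[\pm X]]^2$ when $X$ is large.

Suppose that a generic optimizer has error less than $n$. By Claim 3.1 and Theorem 3.6, there is an $(\varepsilon,\delta)$-private algorithm on $H$ that, with probability at least $0.94-2\delta\ge0.9$, outputs integers with
$$\min D\le\tilde z_1=L-\tilde z_2\le\max D.$$
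Given a vertex of $\mathrm{Cum}(L,M)$, run this algorithm on the union of $r$ copies of it. Adjacent inputs give vertices of $H$ at distance at most $r$, since the copies can be replaced one at a time. By group privacy the resulting algorithm is $(0.2,1/50)$-private, contradicting Theorem 2.1.

So the error is at least $n=\Omega(\Delta M/\varepsilon)$. The theorem follows because $\log^*(L+1)=\log^*X-O(1)$. ∎

## 7 Open Questions

The main remaining question is whether linear feasibility needs a superlinear number of constraints under ordinary differential privacy. Theorems 4.6 and 5.3 show that an algorithm beating $d^{2.5}\cdot2^{O(\log^*X)}$ must use more about linear constraints than the assumptions of the paradigm, and that its privacy cannot rest on the sensitivity of cdepth alone.

We proved the bounds $\Delta\cdot d^{1.5}$ and $\Delta\cdot2^{\log^*X}$ on different instances, and we do not know whether the product of all three factors in (1) is necessary. Finally, the individual records in Theorem 4.6 are very long. It would be interesting to obtain the same bound for a score whose records have polynomial length.

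## References

[AAS26] M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

[AGŠ12] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.

[AMR91] N. Alon, C. McDiarmid, and B. Reed. Acyclic coloring of graphs. *Random Structures & Algorithms*, 1991.

[AS16] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[BMNS19] A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. *COLT*, 2019.

[BNS13] A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. *APPROX-RANDOM*, 2013.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

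[BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023. arXiv:2211.06387.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[ENNV26] A. Ene, H. L. Nguyen, T. D. Nguyen, and A. Vladu. An improved rescaled Perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.

[KMMST25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, and N. Tur. On differentially private linear algebra. *STOC*, 2025.

[KMST20] H. Kaplan, Y. Mansour, U. Stemmer, and E. Tsfadia. Private learning of halfspaces: Simplifying the construction and reducing the sample complexity. *NeurIPS*, 2020. arXiv:2004.07839.

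[KT26] D. Karni and E. Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[NTY25] K. Nissim, E. Tsfadia, and C. Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.

[SU16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

[VC71] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

## A Missing Proofs

### A.1 The Finite Domains

Fix $x_1^*,\dots,x_{i-1}^*$, and let $V$ be the affine subspace of points with this prefix. Requirement 3.6 of [KMST20] asks for a finite set, independent of the database, that contains the $i$th coordinate of a maximizer of $f_{\rm Conv}$ on $V$.

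For every tuple of $d+1$ grid points whose convex hull meets $V$, choose one point of the intersection and put its $i$th coordinate in the set. Add $0$ as well. The set has at most $(2X+1)^{d(d+1)}+1$ elements.

Given a loss $g$ over the grid, let $t$ be the least value for which $C=\mathrm{conv}\{g\le t\}$ meets $V$. The maximizers are the points of $C\cap V$. If $C=\mathbb R^d$, the coordinate $0$ works. Otherwise, by Carathéodory's theorem, $V$ meets the convex hull of some $d+1$ grid points of $C$, repetitions allowed. The point chosen for that tuple is a maximizer.

### A.2 Proving Lemma 4.1

Let $\eta=e^{-\lambda}/100$. For $a\in[-1,1]^p$ and uniform $\sigma\in\{\pm1\}^p$, Hoeffding's inequality and $\lambda\ge6$ give
$$\Pr[\langle a,\sigma\rangle\ge2\sqrt{p\lambda}]\le e^{-2\lambda}\le\eta/2.$$
Halfspaces in $\mathbb R^p$ have VC dimension $p+1$. By uniform convergence [VC71], there is a multiset $\Sigma$ of $(p/\eta)^{O(1)}$ sign vectors that approximates the probability of every halfspace to within $\eta/2$. From now on $\sigma$ is uniform in $\Sigma$.

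Put $\tau=\frac r8\sqrt{p/\lambda}$. Then $\tau\ge2r$ and $k_r\le p\tau/4$. Since $\tau\cdot2\sqrt{p\lambda}=rp/4$,
$$\Pr_\sigma[\langle a,\sigma\rangle\ge rp/4]\le\eta\qquad\text{for all }a\in[-\tau,\tau]^p.\tag{9}$$
Let $\mathrm{cl}$ clip each coordinate to $[-\tau,\tau]$, and define
$$E(q,\sigma)=\{\hat q:\langle\mathrm{cl}(\hat q-q),\sigma\rangle\ge rp/4\}.$$
For fixed $q$, the output $\mathcal B(q)$ is independent of $\sigma$. So (9) gives
$$\Pr[\mathcal B(q)\in E(q,\sigma)]\le\eta.\tag{10}$$

Suppose that, for every $q$, the error $\xi=\mathcal B(q)-q$ satisfies $\|\xi\|_1\le k_r$ with probability greater than $0.05$. When this happens, at least $p/2$ coordinates have $|\xi_j|\le\tau/2$. In those coordinates neither $\xi_j$ nor $\xi_j+r\sigma_j$ is clipped. Since clipping is monotone in the other coordinates,
$$\langle\mathrm{cl}(\xi+r\sigma),\sigma\rangle\ge\langle\mathrm{cl}(\xi),\sigma\rangle+rp/2.$$
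Applying (9) to $a=-\mathrm{cl}(\xi)$, we get
$$\Pr[\mathcal B(q)\in E(q-r\sigma,\sigma)]\ge0.05-\eta\ge0.04.\tag{11}$$

Let $Q=[[0,L]]^p$ and $Q'=[[r,L-r]]^p$. As $L=4rp$, we have $|Q'|\ge|Q|/2$. For each $\sigma$, the map $q\mapsto q-r\sigma$ is an injection of $Q'$ into $Q$. Sum (11) over $Q'$, use indistinguishability to replace $\mathcal B(q)$ by $\mathcal B(q-r\sigma)$, and apply (10). This gives
$$0.04|Q'|\le e^\lambda\eta|Q|+0.01|Q'|\le0.03|Q'|,$$
a contradiction. ∎

### A.3 Proving Lemma 4.4

We use the Lovász local lemma [AS16, Lemma 5.1.1]. It states that finitely many events $\mathcal E_P$ can be avoided simultaneously if there are weights $x_P\in[0,1)$ with
$$\Pr[\mathcal E_P]\le x_P\prod_{P'\sim P}(1-x_{P'}),$$
where $\sim$ denotes adjacency in a dependency graph.

Let each edge draw $b$ colors independently and uniformly from $[N]$. For a simple path $P$ with $t\in[n]$ edges, let $\mathcal E_P$ be the event that it carries at most $bt/2$ colors. In that event, at least $bt/2$ of its $bt$ draws repeat an earlier draw. A union bound over the positions of the repeats gives
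$$\Pr[\mathcal E_P]\le2^{bt}(bt/N)^{bt/2}\le(4bn/N)^{bt/2}\le(11\Lambda)^{-t}.$$

Set $x_P=(4\Lambda)^{-t}$, and let $P'\sim P$ if the two paths share an edge. Each edge lies on at most $t'\Lambda^{t'}$ simple paths of length $t'$. Hence
$$\sum_{P'\sim P}x_{P'}\le t\sum_{t'\ge1}t'4^{-t'}=4t/9.$$
Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we conclude that
$$x_P\prod_{P'\sim P}(1-x_{P'})\ge(4e\Lambda)^{-t}\ge(11\Lambda)^{-t}.$$
The local lemma now gives the required coloring. ∎
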